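# Extendability of Sparse Causal Graphical Models: Beating the $O(\Delta m)$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many procedures in causal structure learning must decide whether a partially directed acyclic graph (PDAG) has a consistent DAG extension. For graphs with $n$ vertices, $m$ edges, maximum degree $\Delta$ and degeneracy $d$, Wienöbst, Bannach and Liśkiewicz solved this problem in time $O(dm)$, and hence in $O(\Delta m)$, $O(\Delta^2 n)$ and $O(m^{3/2})$. We improve each of the last three bounds by a polynomial factor. Our main algorithm is deterministic and runs in time $O(\Delta^{5/8+\varepsilon}m)$, however small $\Delta$ is compared with $n$. We also obtain randomized time $O(\Delta^{1.367}n)$ and deterministic time $O(m^{1.3333})$. Finally, we prove that, as a function of $d$ and $m$, extendability has the same randomized complexity as testing whether a digraph is transitive, up to factors $m^{\varepsilon}$.

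## 1 INTRODUCTION

Causal discovery algorithms usually determine the directions of only some edges of a causal DAG. The resulting partially directed graph has a causal interpretation only if the other edges can be oriented without creating a directed cycle or a new v-structure. Deciding this, and finding such a *consistent extension*, is a standard subroutine in structure learning [Meek, 1995, Chickering, 2002].

The problem goes back to Verma and Pearl [1992]. Dor and Tarsi [1992] solved it in time $O(\Delta^2m)$ and conjectured that linear time is possible. Wienöbst et al. [2021] reduced the time to $O(\Delta m)$ and further to $O(dm)$. They also gave a reduction from triangle detection in dense graphs, which makes cubic time conditionally optimal for combinatorial algorithms. Luttermann et al. [2023] found a simpler cubic algorithm. To our knowledge, $O(dm)$ is still the best published bound.

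Fast matrix multiplication is the natural way around the lower bound, but causal graphs are typically sparse. If $\Delta\le\sqrt n$, writing down one $n\times n$ matrix already takes as long as the $O(\Delta m)$ algorithm. The classical $O(m^{2\omega/(\omega+1)})$ method for sparse triangle problems [Alon et al., 1997] does not help in this range either. We make two contributions.

- We decide extendability, and compute an extension, in deterministic time $O(\Delta^{5/8+\varepsilon}m)$, in randomized time $O(\Delta^{1.367}n)$, and in deterministic time $O(m^{1.3333})$ (Theorem 5.1). A refinement of the first bound is polynomially below $dm$ whenever $d\ge\Delta^{1/2+\Omega(1)}$.
- We show that extendability and transitivity testing reduce to each other in almost linear time, preserving the degeneracy up to a constant factor (Corollary 4.5). The earlier lower bound produces instances with $\Theta(n^2)$ edges, whereas this equivalence holds at every density.

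**Table 1:** Time needed to decide extendability and compute an extension. The previous bounds follow from Theorem 4.6 of Wienöbst et al. [2021].

| Parameters | Previous | New | Source |
|---|---|---|---|
| $\Delta,m$ | $O(\Delta m)$ | $O(\Delta^{5/8+\varepsilon}m)$ | Thm. 5.1(i) |
| $d=\Delta^s$, $\frac12<s\le1$ | $O(\Delta^s m)$ | $O(\Delta^{s/2+1/(8s)+\varepsilon}m)$ | Thm. 5.1(i) |
| $\Delta,n$ | $O(\Delta^2n)$ | $O(\Delta^{1.367}n)$, randomized | Thm. 5.1(ii) |
| $m$ | $O(m^{3/2})$ | $O(m^{1.3333})$ | Thm. 5.1(iii) |

The numerical exponents use recent bounds on matrix multiplication, but the polynomial gain does not depend on them. In terms of the square exponent $\omega$ alone, the first bound is $O(\Delta^{(\omega-1)/2+\varepsilon}m)$.

As McConnell and Spinrad [1999] did for transitive orientations, we first compute a candidate orientation and then verify it. The main observation concerns the verification. A vertex that is expensive to check has many parents that must each be adjacent to all its other parents. A small number of neighborhoods therefore contain all expensive checks, and each is handled by one small matrix product. Grouping sparse products into dense clusters has also been used in distributed computing [Gupta et al., 2022]. The bound in terms of $m$ instead calls a sparse multiplication algorithm as a black box.

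Sec. 2 fixes notation. Sec. 3 reduces transitivity testing to extendability, and Sec. 4 gives the converse. Sec. 5 contains the faster algorithms.

## 2 PRELIMINARIES

A *partially directed graph* $G=(V,E,A)$ has undirected edges $E$ and arcs $A$, with at most one edge or arc per pair of vertices. It is a PDAG if $A$ is acyclic. Inputs have no isolated vertices, and $m=|E|+|A|$. We write $u\sim v$ for adjacency, $N(v)$ for the set of neighbors, $N[v]=N(v)\cup\{v\}$, and $\mathrm{Pa}_G(v)$ for the set of tails of arcs into $v$. Degrees, cliques and colorings refer to the underlying undirected graph, the *skeleton*. We assume $\Delta\ge2$.

The *degeneracy* $d$ is the least number for which some vertex order $\prec$ gives every vertex at most $d$ preceding neighbors. We denote these neighbors of $v$ by $N^\prec(v)$. We have $d\le\min(\Delta,\sqrt{2m})$. Such an order, and a proper coloring with $d+1$ colors, can be found in linear time [Matula and Beck, 1983]. We work on the word RAM. With sorted adjacency lists, an adjacency test costs $O(\log\Delta)$.

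A *v-structure* is a triple $a\to y\leftarrow b$ of distinct vertices with $a\not\sim b$. An *orientation* of $G$ keeps $A$ and directs all of $E$. It is a *(consistent) extension* if it is acyclic and has no v-structures beyond those of $G$. If $D$ is an extension of $G$, then $D[S]$ is an extension of $G[S]$ for every $S\subseteq V$.

**Problem 2.1.** EXT
*Instance:* A partially directed graph $G$.
*Result:* An extension of $G$, or $\bot$ if there is none.

**Problem 2.2.** TRANSITIVITY
*Instance:* A digraph.
*Question:* Does $u\to v\to w$ with $u\ne w$ always imply $u\to w$?

For an orientation $D$ of $G$, put $P_y=\mathrm{Pa}_D(y)$ and $U_y=P_y\setminus\mathrm{Pa}_G(y)$. A v-structure of $D$ is new exactly when one of its arcs comes from $E$. This gives the following criterion.

**Observation 2.3** (Dor and Tarsi [1992]). *An acyclic orientation is an extension if and only if*
$$P_y\subseteq N[x]\quad\text{for all } y\in V \text{ and } x\in U_y. \tag{$\star$}$$

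We use two results on matrix multiplication. Let $f(s)=2$ for $s\le\frac12$, and $f(s)=1+s+\frac1{4s}$ for $s\ge\frac12$.

**Fact 2.4** (Uznański [2026], Amanov et al. [2026]; the case $s=1$ is due to OpenAI [2026]). *For every $\varepsilon>0$ and $0\le s\le1$, the integer product of two 0/1 matrices whose three dimensions are $N,N,\lceil N^s\rceil$, in any order, can be computed in time $O(N^{f(s)+\varepsilon})$.*

Rounding $s$ up to a finite grid makes the hidden constant independent of $s$.

**Fact 2.5** (Alman et al. [2026, Theorem 8.4], improving Abboud et al. [2024]). *A Boolean matrix product can be computed deterministically in time $O(M^{1.3332742})$, where $M$ is the total number of nonzero entries in the two factors and the product.*

## 3 LOWER BOUNDS FROM TRANSITIVITY TESTING

Call a digraph *layered* if its vertex set is partitioned into $W,I,K$ and every arc goes from $W$ to $I$, from $I$ to $K$, or from $W$ to $K$. It fails to be transitive exactly when it has a *violation*: a path $w\to i\to x$ without the arc $w\to x$. Reversing all arcs yields a layered digraph with the same answer, in which $W$ and $K$ have exchanged roles.

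We adapt the gadget of Wienöbst et al. [2021, Theorem 3.3], which turns one layer into a clique. To keep the instance sparse, we first shrink that layer by hashing.

**Lemma 3.1.** *Let $L$ be a layered digraph with $m$ arcs and degeneracy $d$, in which every vertex of $W$ has at most $r$ out-neighbors in $K$, where $r\ge1$. In time $O(m+r^2)$ one can sample a PDAG $G$ with $O(m+r^2)$ edges and degeneracy at most $d+2r+1$ with the following property. If $L$ is transitive, then $G$ is extendable. Otherwise $G$ is non-extendable with probability at least $1/2$.*

*Proof.* Let $Q$ be a set of $2r$ new vertices and let $h:K\to Q$ be uniformly random. The graph $G$ has vertices $\{z\}\cup Q\cup W\cup I$ and contains:

- an undirected clique on $Q$, and the arcs $z\to q$ for $q\in Q$;
- all arcs of $L$ from $W$ to $I$;
- the arc $h(x)\to w$ for every arc $w\to x$ from $W$ to $K$;
- the edge $i-h(x)$ for every arc $i\to x$ from $I$ to $K$.

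All arcs respect the order $z,Q,W,I$. The degeneracy bound follows by putting $z$ and $Q$ in front of a degeneracy order of $L[W\cup I]$.

If $L$ is transitive, orient $G$ along $z,Q,W,I$. Only vertices in $Q\cup I$ have $U_y\neq\emptyset$, and the parents of a vertex in $Q$ form a clique. For $i\in I$, the set $U_i\subseteq Q$ is a clique, and by transitivity each of its members is adjacent to every parent of $i$ in $W$. So $(\star)$ holds.

Now let $w\to i\to x$ be a violation. With probability at least $1/2$, $h(x)$ differs from the images of all out-neighbors of $w$ in $K$. Then $G$ contains $z\to h(x)-i\leftarrow w$ with $z\not\sim i$ and $h(x)\not\sim w$. Both orientations of the middle edge create a new v-structure. □

**Theorem 3.2.** *There are randomized reductions with one-sided error from* TRANSITIVITY *to* EXT *that map a digraph with $m$ arcs and degeneracy $d$*

1. *to a PDAG with $O(m)$ edges, in time $O(m)$;*
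2. *to a PDAG with $O(m\log m)$ edges and degeneracy $O(d)$, in time $O(m\log m)$.*

*Proof.* Take three copies $v_W,v_I,v_K$ of each vertex, with an arc $v_W\to v_K$. For each arc $u\to v$, add $u_W\to v_I$, $u_I\to v_K$ and $u_W\to v_K$. This gives an equivalent layered digraph $L$ with $m'=O(m)$ arcs and degeneracy $d'=O(d)$.

For the first claim, let $r=\lceil\sqrt{m'}\rceil$. Let $W'$ consist of the vertices of $W$ with more than $r$ out-neighbors in $K$, so that $|W'|\le r$. Every violation lies in $L-W'$ or in $L-(W\setminus W')$. Apply Lemma 3.1 to the disjoint union of the former and the reverse of the latter.

For the second claim, number the vertices of $L$ in a degeneracy order. For each dyadic interval $J$ of numbers, take the subgraph induced by $I$, the vertices of $K$ in the first half of $J$, and the vertices of $W$ in the second half. Omit isolated vertices. Do the same for the reverse of $L$, and let $L^*$ be the disjoint union of all these graphs.

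Each arc has an end outside $I$, so it is copied $O(\log m)$ times. The two ends of any violation lie in different halves of some dyadic interval. Hence $L^*$ is transitive if and only if $L$ is. In $L^*$, the last-layer neighbors of a first-layer vertex all precede it in the degeneracy order. Lemma 3.1 therefore applies with $r=d'$, and $r^2=O(m)$. □

In particular, the linear-time algorithm conjectured by Dor and Tarsi would test transitivity in randomized linear time. By McConnell and Spinrad [1999], it would also recognize comparability graphs in that time. See Borassi et al. [2014] and Abboud et al. [2024] for work on these two problems.

## 4 REDUCING EXTENSION TO VERIFICATION

In this section we show that a single test of $(\star)$ decides extendability.

**Proposition 4.1.** *For every $\varepsilon>0$, there is a deterministic $O(d^\varepsilon m\log\Delta)$ time algorithm that either rejects $G$ or returns an acyclic orientation of $G$. If $G$ is extendable, it returns an extension.*

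The algorithm cuts $G$ into blocks without v-structures. Within a block, it tracks simplicial vertices (those whose neighbors form a clique) with a clique tree, as do Chandran et al. [2003].

**Lemma 4.2.** *An extendable graph without v-structures can be extended in time $O(n+m)$.*

*Proof.* An extension has no v-structures. So the skeleton is chordal, and a sink of the extension is simplicial and has no outgoing arc. The hypotheses pass to induced subgraphs. We may therefore repeatedly delete any simplicial vertex without outgoing arcs, directing its remaining edges towards it. The result is an extension.

To find these vertices, compute a clique tree in linear time [Blair and Peyton, 1993]. Its nodes are the maximal cliques, whose total size is $O(n+m)$, and the nodes containing any given vertex form a subtree. The *separator* of a tree edge $QQ'$ is $Q\cap Q'$, which may be empty. A vertex is simplicial exactly when it lies in a single maximal clique, that is, in no separator. Each vertex counts the separators containing it and its outgoing arcs, and enters a queue when both counts are zero. Each node stores its size and, for every smaller number, a doubly linked list of the incident tree edges with that separator size.

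Suppose we delete a simplicial vertex $v$ from its node $Q$. No separator changes. The clique $Q-v$ ceases to be maximal exactly when it is contained in a neighboring node $Q'$, that is, when an incident separator has size $|Q|-1$. In that case we contract $QQ'$ into $Q'$, which gives a clique tree of the remaining graph. Any other neighbor $Q''$ of $Q$ satisfies $Q''\cap Q'=Q''\cap Q$, so the other separators stay the same. We decrement the separator counts on $Q-v$ and concatenate the lists of $Q$ with those of $Q'$.

This costs $O(|Q|)=O(\deg(v)+1)$. Locating contracted nodes takes $O(1)$ union-find operations per deletion. The unions follow the edges of a known tree, so these operations take linear time in total [Gabow and Tarjan, 1985]. □

A *settled partition* of an extendable graph $G$ consists of a partition of $V$ into blocks, none of which contains a v-structure of $G$, and of directions for all undirected edges between different blocks. These directions must agree with every extension of $G$.

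**Lemma 4.3.** *Given a settled partition, an extension can be computed in time $O(m\log\Delta)$.*

*Proof.* Let $X(v)$ be the set of parents of $v$ outside its block, including those given by the partition. Consider an undirected edge $u-w$ inside a block with $X(u)\ne X(w)$. Pick any $x$ in the symmetric difference, say $x\in X(w)\setminus X(u)$.

- If $x\not\sim u$, every extension has $w\to u$, since $x\to w\leftarrow u$ would be a new v-structure.
- If $x\sim u$, this edge joins two blocks and is directed $u\to x$. By acyclicity, every extension has $u\to w$.

Direct all such edges accordingly. To find $x$ quickly, store the sorted lists $X(v)$ in a trie, built in linear time by radix sorting, and record the trie node of every prefix of every list. Binary search finds the longest common prefix of two lists in time $O(\log\Delta)$. The smaller of the next entries, or the only one, lies in the symmetric difference.

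Call all arcs present at this point *fixed*. They belong to every extension, so each block is still extendable and has no v-structure. Extend each block by Lemma 4.2 and call the result $D'$. We compare it with an arbitrary extension $D$ of $G$.

Let $a\to y\leftarrow b$ be a v-structure of $D'$. It does not lie within one block, so we may assume $a\in X(y)$. If $b$ is outside the block of $y$, then $b\to y$ is fixed. If $b$ is inside, then $a\in X(y)\setminus X(b)$, and again $b\to y$ is fixed. Thus the v-structure belongs to $D$, and hence to $G$.

Suppose $D'$ has a directed cycle. A shortest one has no chord. If its length is at least four, the acyclic graph $D$ has a v-structure on it. That v-structure belongs to $G$ and so to $D'$, which is impossible on a directed cycle. So the cycle is a triangle. It does not lie in one block, and it does not meet three blocks, since then all its arcs would be fixed. It therefore has the form $u\to x\to w\to u$, with $u,w$ in one block and $x$ outside. But then $x\in X(w)\setminus X(u)$, so all three arcs are fixed. This contradicts the acyclicity of $D$. □

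A *clique query* receives a set $P$ such that $G[P]$ has no v-structure. It returns two non-adjacent vertices of $P$ or reports that $P$ is a clique.

**Lemma 4.4.** *A settled partition of an extendable graph can be computed in time $O(m\log\Delta)$ plus clique queries of total size at most $m$.*

*Proof.* Start with empty blocks $B_1,B_2,\dots$ and process the vertices in a topological order of $(V,A)$. Put $y$ into the first block $B_\ell$ for which $\mathrm{Pa}_G(y)\cap B_\ell$ is a clique, where the empty set counts as a clique. For every earlier block, record the non-adjacent pair returned by the query. No block ever contains a v-structure, so the queries are legal. The sets queried for $y$ are disjoint subsets of $\mathrm{Pa}_G(y)$, and all but the last are nonempty.

Let $u-y$ be an undirected edge with $u\in B_\ell$ and $y$ in a later block. Let $a,b\in B_\ell$ be the pair recorded for $y$. These are parents of $y$ in $G$, so they differ from $u$. If $u$ is non-adjacent to $a$ or to $b$, every extension has $y\to u$. Otherwise every extension has $u\to y$. Indeed, $y\to u$ would force $a\to u\leftarrow b$ by acyclicity, and this would be a v-structure of $G$ inside $B_\ell$. So two adjacency tests determine the direction. □

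It remains to answer the clique queries. For this we use extensions of subgraphs with fewer colors.

*Proof of Proposition 4.1.* Assume first that $G$ is extendable. Fix a constant $k\ge8$ with $1/\log_2(k/4)\le\varepsilon$. We describe a recursive procedure that receives a properly colored induced subgraph $H$ and returns a topological order of an extension of $H$. It sets isolated vertices aside, to be placed first, and applies Lemmas 4.4 and 4.3 to the rest. Let $m_H$ be the number of edges and $\chi$ the number of colors in use. Initially $H=G$ and $\chi\le d+1$.

If $\chi\le k$, answer a query $P$ by testing all pairs among $\min(|P|,k+1)$ of its vertices. This is correct because no clique has $k+1$ vertices.

If $\chi>k$, distribute the colors over $k$ groups as follows. Process them in batches of $k$, the last batch possibly smaller. Assign the colors of a batch to distinct groups using one of the $k$ cyclic shifts. An edge from this batch to an earlier one falls inside a group for exactly one shift. We choose the shift with the fewest such edges. In time $O(m_H)$, this yields vertex classes $V_1,\dots,V_k$, each with at most $\lceil\chi/k\rceil$ colors, such that at most $m_H/k$ edges lie inside classes. Recursively compute an order $\pi_{ij}$ for every $H[V_i\cup V_j]$ with $i<j$.

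To answer a query $P$, take for every $i<j$ the $\pi_{ij}$-last vertex $z$ of $P\cap(V_i\cup V_j)$, if there is one. Test whether $z$ is adjacent to the rest of this set, as in the chordality test of Rose et al. [1976]. A failed test gives a non-adjacent pair. Suppose all tests succeed although $a,b\in P$ are non-adjacent. Choose $i<j$ with $a,b\in V_i\cup V_j$. The corresponding $z$ differs from $a$ and $b$, and $a\to z\leftarrow b$ is a v-structure in an extension of $H[V_i\cup V_j]$. It is then a v-structure of $H[P]$, a contradiction. So queries are answered correctly in time $O(|P|\log\Delta)$.

A call thus costs $O(m_H\log\Delta)$, not counting its recursive calls. These have at most $m_H+(k-2)m_H/k\le2m_H$ edges in total, and each has at most $2\lceil\chi/k\rceil\le4\chi/k$ colors. The recursion depth is at most $1+\log(d+1)/\log(k/4)$. All calls together therefore have $O(d^\varepsilon m)$ edges.

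On an arbitrary input, reject if a step fails, if the time bound is exceeded, or if the output is not an acyclic orientation of $G$. □

**Corollary 4.5.** *Let $c\ge0$ and $\gamma\ge1$. Then* EXT *has bounded-error algorithms with running time $O(d^cm^{\gamma+\varepsilon})$ for all $\varepsilon>0$ if and only if* TRANSITIVITY *does.*

*Proof.* One direction is the second part of Theorem 3.2, with constantly many repetitions. For the other, apply Proposition 4.1. Then build the layered digraph with arcs $w_W\to y_I$ for $w\in P_y$, arcs $y_I\to x_K$ for $x\in U_y$, and arcs $w_W\to x_K$ for $w\in N[x]$. It has $O(m)$ arcs and degeneracy $O(d)$, and it is transitive exactly when $(\star)$ holds. □

## 5 EXTENDING SPARSE PARTIALLY DIRECTED GRAPHS

We now prove the main result.

**Theorem 5.1.** *For every $\varepsilon>0$,* EXT *can be solved*

*(i) deterministically in time $O(\Delta^{5/8+\varepsilon}m)$, and more generally in time $O(\Delta^{s/2+1/(8s)+\varepsilon}m)$ if $d\le\Delta^s$ with $\frac12\le s\le1$;*

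*(ii) with one-sided error in time $O(\Delta^{(1+\sqrt3)/2+\varepsilon}n)$;*

*(iii) deterministically in time $O(m^{1.3332742})$.*

*In (ii), an extendable graph is always extended, and a non-extendable graph is rejected with probability at least $1/2$.*

The time of Proposition 4.1 fits within each of these bounds, so it suffices to test $(\star)$. We group the vertices $y$ around a few *pivots*. These are chosen by a threshold version of the greedy covering method [Lovász, 1975].

**Lemma 5.2.** *Let $Y\subseteq V$, let $T_y\subseteq N(y)$ have size $k\ge1$ for each $y\in Y$, and let $c:V\to\{1,\dots,\Delta\}$ be weights with sum $c(V)$. In time $O(m\log\Delta)$ one can assign to every $y\in Y$ a pivot in $T_y$ such that the distinct pivots have total weight $O(c(V)\log\Delta/k)$.*

*Proof.* The *load* of $x$ is the number of unassigned $y$ with $x\in T_y$. Initially it is at most $\Delta$. Run rounds with $\theta=\Delta/2,\Delta/4,\dots$, ending with the first $\theta\le1/\Delta$. In each round, scan $V$. Whenever $x$ has load at least $\theta c(x)$, make it the pivot of all vertices counted in its load.

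At the start of a round, every $x$ has load at most $2\theta c(x)$, so at most $2\theta c(V)/k$ vertices are unassigned. A new pivot $x$ serves at least $\theta c(x)$ of them. The pivots of the round therefore weigh at most $2c(V)/k$. After the last round all loads are below $1$, so every $y$ is assigned. There are $O(\log\Delta)$ scans, and all load updates together cost $O(\sum_y|T_y|)=O(m)$. □

*Proof of Theorem 5.1(i).* Let $g=s+\frac1{4s}$ and $k=\lceil\Delta^{g/2}\rceil$. Let $T_y$ consist of the $\min(k,|U_y|)$ members of $U_y$ that come last in the degeneracy order $\prec$.

First test $P_y\subseteq N[x]$ directly for all $y$ and all $x\in T_y$, and reject if a test fails. Since $\sum_y|P_y|=m$, this costs $O(km\log\Delta)$.

Only the vertices in $Y=\{y:|U_y|>k\}$ need further work. For $y\in Y$ and every $x\in T_y$, the successful tests and the inclusion $U_y\subseteq P_y$ give
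$$y\in N(x),\qquad P_y\subseteq N[x],\qquad U_y\setminus T_y\subseteq N^\prec(x). \tag{1}$$
Apply Lemma 5.2 with $c(x)=\deg(x)$. The set $Z$ of pivots satisfies
$$\sum_{x\in Z}\deg(x)=O(m\log\Delta/k). \tag{2}$$

For $x\in Z$, let $Y_x$ be the set of vertices with pivot $x$. Define 0/1 matrices $R$ on $N^\prec(x)\times Y_x$ and $S$ on $Y_x\times N[x]$ by
$$R[u,y]=1\iff u\in U_y\setminus T_y,\qquad S[y,w]=1\iff w\in P_y .$$
By (1), the positive entries of $RS$ are exactly the pairs in $\bigcup_{y\in Y_x}(U_y\setminus T_y)\times P_y$. Test $w\in N[u]$ for each such pair $(u,w)$. These tests succeed for all pivots if and only if $(\star)$ holds.

It remains to bound the cost of a pivot $x$. Write $\deg(x)=\Delta^a$ and $|N^\prec(x)|=\Delta^b$, so that $b\le a\le1$ and $b\le s$. By (1), $|Y_x|\le\Delta^a$. Building the matrices and testing the entries takes time $O(\Delta^{2a}\log\Delta)$. By Fact 2.4, the product takes time $O(\Delta^{a+e+\varepsilon})$, where
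$$e=\begin{cases}a&\text{if } b\le a/2,\\[2pt] b+\dfrac{a^2}{4b}&\text{if } b>a/2.\end{cases}$$
In the first case $e\le1\le g$. In the second case, the function $t\mapsto t+a^2/(4t)$ is increasing for $t\ge a/2$, so $e\le s+a^2/(4s)\le g$.

The pivot $x$ thus costs $O(\deg(x)\,\Delta^{g+\varepsilon})$. By (2), the total time is
$$O\big((k+\Delta^{g+\varepsilon}/k)\,m\log\Delta\big)=O(\Delta^{g/2+2\varepsilon}m).$$
Rescaling $\varepsilon$ gives the claim. The value $s=1$ is always admissible and gives $g/2=5/8$. □

With square matrix multiplication alone, a pivot costs $O(\deg(x)\Delta^{\omega-1+\varepsilon})$. Taking $g=\omega-1$ then gives the bound $O(\Delta^{(\omega-1)/2+\varepsilon}m)$ stated in the introduction.

For part (ii), we draw the pivot from the larger set $P_y$. Its neighborhood need not contain $P_y$. We compensate by hashing the columns, a standard device for products with sparse output [Pagh, 2013, Abboud et al., 2024].

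*Proof of Theorem 5.1(ii).* Let $s=(1+\sqrt3)/4$ and $k=\lceil\Delta^s\rceil$. Test $(\star)$ directly for all $y$ with $|P_y|<k$, in time $O(nk^2\log\Delta)$.

For every other $y$, let $T_y$ be any $k$ members of $P_y$. Lemma 5.2 with unit weights yields $O(n\log\Delta/k)$ pivots. If $y$ has pivot $p$, then $(\star)$ requires $U_y\subseteq N[p]$. We test this and reject on failure. Next, split the vertices with a common pivot into groups of size $k$, with at most one smaller group per pivot. There are $O(n\log\Delta/k)$ groups.

Choose a uniformly random map $h:V\to\{1,\dots,2\Delta+2\}$. For a group $Y'$ with pivot $p$, define 0/1 matrices $R$ on $N[p]\times Y'$ and $S$ on $Y'\times\{1,\dots,2\Delta+2\}$ by
$$R[x,y]=1\iff x\in U_y,\qquad S[y,j]=1\iff j\in h(P_y).$$
Reject if $(RS)[x,j]>0$ for some $x$ and some $j\notin h(N[x])$.

If $(\star)$ holds, we never reject. Suppose instead that some $y\in Y'$ has $x\in U_y$ and $w\in P_y\setminus N[x]$. Then $(RS)[x,h(w)]>0$. Since $|N[x]|\le\Delta+1$, we have $h(w)\notin h(N[x])$ with probability at least $1/2$.

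By Fact 2.4, each group costs $O(\Delta^{1+s+1/(4s)+\varepsilon})$, including $O(\Delta^2)$ for the comparisons. The total time is
$$O\big(n(\Delta^{2s}+\Delta^{1+1/(4s)+\varepsilon})\log\Delta\big),$$
and our choice of $s$ gives $2s=1+\frac1{4s}=\frac{1+\sqrt3}{2}$. □

*Proof of Theorem 5.1(iii).* Define sparse Boolean matrices on $V\times V$ by $R[x,y]=1\iff x\in U_y$ and $S[y,w]=1\iff w\in P_y$. Each has at most $m$ nonzero entries. Condition $(\star)$ says that every nonzero entry $(x,w)$ of $RS$ has $w\in N[x]$. If it holds, $RS$ has at most $2m+n=O(m)$ nonzero entries.

Run the algorithm of Fact 2.5 for the time guaranteed for a product of that size. Reject if it does not finish or if it returns more than $2m+n$ entries. Otherwise test each entry. □

## 6 CONCLUSIONS

The $O(\Delta m)$ bound for extending a PDAG can be lowered by a factor of almost $\Delta^{3/8}$ at every density. The corresponding bounds in terms of $\Delta$ and $n$, and in terms of $m$ alone, also improve polynomially. Our algorithms use algebraic matrix multiplication, so they are consistent with the combinatorial lower bound of Wienöbst et al. [2021]. We make no claim about their practical speed.

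Two questions remain open. First, the reduction from dense triangle detection conditionally excludes time $O(\Delta^cm)$ only for $c<\omega-2$, which leaves a gap to our exponent $(\omega-1)/2$. Second, our bounds do not improve on $O(dm)$ in general when $d\le\min(\sqrt\Delta,m^{0.333})$. By Corollary 4.5, saving a power of $d$ on all graphs, up to factors $m^\varepsilon$, is exactly as hard as doing so for transitivity testing.

## References

A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *SODA*, 2024.

J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974, 2026.

N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17(3), 1997.

A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

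J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

M. Borassi, P. Crescenzi, and M. Habib. Into the square: On the complexity of quadratic-time solvable problems. arXiv:1407.4972, 2014.

L. S. Chandran, L. Ibarra, F. Ruskey, and J. Sawada. Generating and characterizing the perfect elimination orderings of a chordal graph. *Theoretical Computer Science*, 307(2), 2003.

D. M. Chickering. Learning equivalence classes of Bayesian-network structures. *Journal of Machine Learning Research*, 2, 2002.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, 30(2), 1985.

C. Gupta, J. Hirvonen, J. H. Korhonen, J. Studený, and J. Suomela. Sparse matrix multiplication in the low-bandwidth model. In *SPAA*, 2022.

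L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.

M. Luttermann, M. Wienöbst, and M. Liśkiewicz. Practical algorithms for orientations of partially directed graphical models. In *CLeaR*, 2023.

D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30(3), 1983.

R. M. McConnell and J. P. Spinrad. Modular decomposition and transitive orientation. *Discrete Mathematics*, 201, 1999.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3), 2013.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2), 1976.

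P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

T. Verma and J. Pearl. An algorithm for deciding if a set of observed independencies has a causal explanation. In *UAI*, 1992.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Extendability of causal graphical models: Algorithms and computational complexity. In *UAI*, PMLR 161:1248–1257, 2021.
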